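# An All-or-Nothing Law for Privacy-aware Gaussian Process Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when a region of a Gaussian process can be hidden without damaging the rest. For isotropic kernels that are valid in every dimension, the answer depends only on the logarithmic integral of the spectral density. If the integral diverges, as for the squared exponential kernel, hiding one ball hides the whole function. If it converges, as for Matérn kernels, every region can be hidden perfectly at a local cost. The released function is independent of the protected values, is distributed as a sample from the prior, and equals the true function exactly near any point, with probability tending to one away from the region. Users with different protected regions can pool their releases and still learn nothing about the intersection of those regions. For Matérn kernels, the probability of altering a value is within a constant factor of the minimum over all perfectly private mechanisms, at every input and for every region.

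## 1 Introduction

This article studies how much of a surrogate model must be given up to keep part of it secret. An owner has a Gaussian process (GP) model of a function $f$ and wants to publish it while withholding the values of $f$ on a region $S$. Deleting those values is not enough, because the remaining ones are correlated with them.

Tuo, Chen and Bhattacharya (2023) posed this problem with space situational awareness in mind. There an operator shares a trajectory with several stakeholders and conceals one segment of it. Their method adds correlated Gaussian noise of minimum trace until the predictive variance on $S$ is large enough. They note that the method gives no guarantee of utility, and that the problem for general mappings and losses is difficult. In their experiments the damage stays close to $S$. Whether it can be kept there in general is the question that matters to the stakeholders.

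In this work, we answer that question for Gaussian scale mixtures, the class that contains the standard isotropic kernels. There are exactly two possibilities (Theorem 3). In the first, no mechanism can protect a ball without imposing the same loss at every input. In the second, the conflict between privacy and utility is confined to a random layer around $S$. Leakage is zero, and outside the layer the published function is the true one. The region may be unbounded, and the data may be noiseless. For Matérn kernels our mechanism is optimal up to a constant at all inputs simultaneously (Theorem 4).

The main idea is to find noise already present in the prior. We write $f$ as a latent process plus independent, compactly supported random functions. The latent process is resampled on $S$, which shifts it slightly everywhere. The local random functions are then redrawn so that, with high probability, they cancel this shift exactly.

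Section 2 fixes notation, and Section 3 states the privacy requirement and reviews earlier work. The theorems are in Section 4 and two applications are in Section 5. Section 6 discusses limitations. All proofs are in the Supplementary Material.

## 2 Notation for GP regression

Let $f$ be a centered GP on $\mathbb R^d$ with continuous sample paths and known kernel $K$. Kernels called positive definite are continuous and strictly positive definite, and $K$ is one of them. The records are $Y_i=f(x_i)+e_i$, $i=1,\dots,n$, where $e\sim N(0,V)$ is independent of $f$ and the design $X=(x_1,\dots,x_n)$ is public. We write $K_{A,B}$ for a kernel matrix, $f_T$ for the restriction of $f$ to $T$, and $B(x,r)$ for a closed ball. Inequalities between kernels or matrices are in the positive semi-definite order. A *region* is a nonempty closed set.

For a region $S$, let
$$M_S(x)=\mathbb E[f(x)\mid f_S],\qquad \rho_S(x)^2=\operatorname{Var}M_S(x),$$
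and let $\bar\rho(r)$ be the supremum of $\rho_S(x)$ over all $S$ and $x$ with $\operatorname{dist}(x,S)\ge r$. When $K(x,x)=1$, $\rho_S(x)$ is the multiple correlation between $f(x)$ and $f_S$.

Let $\mathcal N_L(T)$ be the reproducing kernel Hilbert space (RKHS) on $T$ of a positive definite kernel $L$. Functions outside it have infinite norm. Define
$$\kappa_L(S,T)^2=\mathbb E\|M_S\|^2_{\mathcal N_L(T)}=\sup_{A\subset T\text{ finite}}\operatorname{Tr}\big(L_{A,A}^{-1}\operatorname{Cov}M_S(A)\big).\tag{1}$$
The second equality holds for any centered continuous process in place of $M_S$. It follows by monotone convergence, because for continuous $h$ the form $h_A^TL_{A,A}^{-1}h_A$ increases to $\|h\|^2_{\mathcal N_L(T)}$ as $A$ exhausts a dense sequence. In particular, $\kappa_K(S,T)^2$ is the sum of the squared canonical correlations between $f_S$ and $f_T$.

## 3 Perfect inferential privacy formulation

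In the framework of du Pin Calmon and Fawaz (2012), the user knows the prior and the mechanism. The privacy cost of a release $R$ is the resulting reduction in the user's Bayes risk. For a continuous region and a level $0<\alpha<1$, the main constraint used by Tuo et al. is
$$\operatorname{Cov}\big(\mathbb E[f_A\mid R]\big)\le\alpha K_{A,A}\quad\text{for every finite }A\subset S.\tag{2}$$
They impose it on $R=Y+Z$ with independent $Z\sim N(0,\Sigma)$. Meehan and Chaudhuri (2021) also design Gaussian noise for GP priors by semi-definite programming.

We allow arbitrary releases. Let $\beta$ be the total variation distance between the law of $(R,f_S)$ and the product of its marginals. The release is *perfectly private* if $\beta=0$. Its privacy cost is then zero for every loss function.

Suppose that users $a=1,2,\dots$ are denied regions $S_1,S_2,\dots$. For a nonempty set $I$ of users, put $S_I=\bigcap_{a\in I}S_a$. A *cloak* is a family of continuous functions $g^1,g^2,\dots$, generated from $f$ by a randomized mapping, such that:

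1. each $g^a$ has the same law as $f$;
2. for each $I$, the pooled release $(g^a)_{a\in I}$ is independent of $f_{S_I}$.

By the first property, a single release does not reveal which region was protected, or whether anything was. We measure utility by the probability that $g^a$ differs from $f$ near a given input.

The closest earlier results are as follows. Rassouli and Gündüz (2021) showed that, for a correlated Gaussian pair, an informative perfectly private release requires access to the secret. Ye, Cho and El Rouayheb (2022) and Ye, Liu, Parag and El Rouayheb (2026) obtain perfect privacy for finite-alphabet sequences by erasing entries. For the initial state of a finite ergodic Markov chain, boundedly many erasures suffice on average.

In probability, Berbee's (1979) lemma gives a copy of $f_T$ that is independent of $f_S$ and equals $f_T$ with the largest possible probability. It treats one pair $(S,T)$ and does not say whether that probability is positive. Couplings that localize disagreements are known for lattice Markov fields (van den Berg and Maes, 1994). The role of logarithmic integrals in deciding whether a process is determined by part of itself is classical; see Dym and McKean (1976) and, for random fields, Lachièze-Rey (2025). The negative half of Theorem 3 is an application of that theory. The positive half and Theorem 4 are the main contributions here.

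## 4 Methodology

### 4.1 Limits on every privacy-preserving mapping

We begin with the benchmark against which our mechanisms are measured.

**Theorem 1.** *Let $R$ be any release, with leakage $\beta$ about $f_S$.*

1) *Let $\zeta=f(x)$, or let $\zeta=Y_i$ and $x=x_i$. Put $\sigma^2=\operatorname{Var}\zeta$. Every estimate $\zeta'$ computed from $R$ satisfies*
$$\mathbb P(\zeta'\ne\zeta)\ \ge\ \mathbb E\min\{|\zeta'-\zeta|/\sigma,1\}\ \ge\ \frac{\rho_S(x)}{5\sigma}-\beta .$$

2) *Every continuous function $g$ computed from $R$ satisfies, for every $T$,*
$$\mathbb P(g_T\ne f_T)\ \ge\ \frac{\min\{\kappa_K(S,T),1\}}{200}-\frac\beta2 .$$

If released records $W$ are jointly Gaussian with $Y$, then $\mathbb P(W_i\ne Y_i)$ is $0$ or $1$. A perfectly private Gaussian mechanism therefore alters every record that is correlated with the secret. The mechanisms below have Gaussian outputs, but are not jointly Gaussian with their inputs.

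### 4.2 Perfect privacy with finitely many noisy records

**Theorem 2.** *Let $V=\operatorname{diag}(\tau_1^2,\dots,\tau_n^2)$ with all $\tau_i>0$. For every kernel, design and sequence of regions, there are releases $W^a$, each with the law of $Y$, such that:*

1) *$(W^a)_{a\in I}$ is independent of $\big(f_{S_I},(Y_i)_{x_i\in S_I}\big)$ for every $I$;*

2) *$\mathbb P(W^a_i\ne Y_i)\le \frac{2}{\sqrt\pi}\,\rho_{S_a}(x_i)/\tau_i$ whenever $x_i\notin S_a$.*

For one user and a finite $S$, an owner who knows $(f_S,Y)$ can proceed as follows.

**Step 1.** Draw $\hat f_X$ from the posterior given $(f_S,Y)$, and put $\hat e=Y-\hat f_X$.

**Step 2.** Draw $\tilde f_S$ independently from the prior, and put $h=K_{X,S}K_{S,S}^{-1}(\tilde f_S-f_S)$.

**Step 3.** If $x_i\in S$, publish $\tilde f(x_i)$ plus fresh noise. If $x_i\notin S$, publish $Y_i$ with probability $\min\{1,\exp[(2\hat e_ih_i-h_i^2)/(2\tau_i^2)]\}$, and otherwise publish $\hat f(x_i)+h_i-\hat e_i$.

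Step 2 is conditioning by kriging (Journel and Huijbregts, 1978). Step 3 is the usual reflection coupling of two normal laws.

By Theorem 1, the bound in Theorem 2 is sharp up to a factor depending on the signal-to-noise ratio. It becomes empty as $\tau_i\to0$, and it says nothing about publishing $f$ itself. We treat these cases next.

### 4.3 Kernel-based criterion and infinite sensitive inputs

By Schoenberg (1938), the continuous isotropic correlation functions that are valid in every dimension and vanish at infinity are
$$K(x-y)=\int_{(0,\infty)}e^{-t|x-y|^2}\mu(dt),\tag{3}$$
where $\mu$ is a probability measure. Separate length scales are covered by a linear change of the inputs. The spectral density
$$w(\xi)=\int(\pi/t)^{d/2}e^{-|\xi|^2/(4t)}\mu(dt)$$
is positive and radially decreasing. Write $w(r)$ for its value at $|\xi|=r$, and set
$$J(K)=\int_1^\infty\frac{\log^+(1/w(r))}{r^2}\,dr .$$

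**Theorem 3 (all-or-nothing law).** *Let $K$ have the form (3).*

1) *Suppose $J(K)<\infty$. Then $\bar\rho(r)\to0$ as $r\to\infty$. For every $\ell>0$, every sequence of regions has a cloak such that*
$$\mathbb P\big(g^a_{B(x,\ell)}\ne f_{B(x,\ell)}\big)\le C_\varepsilon\sup_{y\in B(x,2\ell)}\rho_{S_a}(y)^{1-\varepsilon}\tag{4}$$
*for all $a$, all $x\in\mathbb R^d$ and all $\varepsilon\in(0,1)$. The constant depends only on $K,d,\ell,\varepsilon$.*

2) *Suppose $J(K)=\infty$, and let $S$ have nonempty interior. Every perfectly private release is independent of the whole of $f$. Under (2), every estimate of $f(x)$ has mean squared error at least $1-\alpha$, for every $x\in\mathbb R^d$. Even if $S$ is a single point, a perfectly private continuous $g$ has $\mathbb P(g_B=f_B)=0$ for every ball $B$.*

By Theorem 1, every perfectly private release errs somewhere on $B(x,2\ell)$ with probability at least $\frac15\sup_{B(x,2\ell)}\rho_{S_a}$. So the exponent in (4) is arbitrarily close to the best possible. One mechanism attains it for all locations and all users.

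Matérn kernels, and the kernels $e^{-|x|^p}$ with $0<p<2$, have polynomially decaying spectral densities and fall under part 1. Squared exponential and rational quadratic kernels fall under part 2.

The owner need not know all of $f$. It suffices to know $Y$ and the secrets $f_{S_*}$, where $S_*=\bigcup_aS_a$. The owner draws $\hat f$ from the posterior given these, cloaks $\hat f$, and publishes
$$W^a_i=g^a(x_i)+Y_i-\hat f(x_i).$$
The triple $(f_{S_*},Y,\hat f)$ has the law of $(f_{S_*},Y,f)$. Hence $W^a$ has the law of $Y$, the privacy guarantee is unchanged, and (4) bounds the probability that any record in $B(x,\ell)$ is altered. This holds for every design and every $V$, including $V=0$.

The same threshold governs an owner who sees only $Y$ and works under (2), as in Tuo et al. Part 2 of Theorem 3 already covers such an owner, and the converse is the following.

**Corollary 1.** *Let $K$ have the form (3) with $J(K)<\infty$, and let $0<\alpha<1$.*

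1) *For every region and design, (2) is met by additive Gaussian noise with $\Sigma_{ii}\le\alpha^{-1}\bar\rho(\operatorname{dist}(x_i,S))^2$.*

2) *If $S$ is bounded, there is an $r<\infty$, independent of $X$ and $V$, such that (2) is met by publishing unchanged the records with $\operatorname{dist}(x_i,S)\ge r$ and withholding the others.*

### 4.4 Optimality for Sobolev and Matérn kernels

For kernels of Sobolev type, the loss of $\varepsilon$ disappears and stationarity is not needed. Put $S^+=\{y:\operatorname{dist}(y,S)\le1\}$.

**Theorem 4.** *Suppose that $\mathcal N_K(\mathbb R^d)$ is the Sobolev space $H^s(\mathbb R^d)$, $s>d/2$, with an equivalent norm. Fix $\ell>0$. All constants below depend only on $K,d,\ell$.*

1) *Every sequence of regions has a cloak such that, for all $a$ and $x$,*
$$\mathbb P\big(g^a_{B(x,\ell)}\ne f_{B(x,\ell)}\big)\le C\min\{\kappa_K(S_a,B(x,2\ell)),1\}.$$

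2) *If $K$ is a Matérn correlation function, this cloak satisfies*
$$\mathbb P\big(g^a_{B(x,\ell)}\ne f_{B(x,\ell)}\big)\ \asymp\ \inf_g\mathbb P\big(g(x)\ne f(x)\big)\ \asymp\ \Big(\int_{S_a^+}K(x-y)^2dy\Big)^{1/2},\tag{5}$$
*where the infimum is over all releases $g$ independent of $f_{S_a}$. The expected volume of $\{x:g^a(x)\ne f(x)\}$ is comparable to the volume of $S_a^+$.*

A competitor in (5) may be tailored to one user and one input, and need not resemble a sample from the prior. Serving all inputs, concealing the region and resisting collusion together cost only a constant factor.

The optimality extends to any distortion $\phi(|g(x)-f(x)|)$ with $\phi$ bounded, concave and nondecreasing, $\phi(0)=0$ and $\phi(1)>0$. This follows from Theorem 1 and the inequalities $\phi(1)\min\{t,1\}\le\phi(t)\le\|\phi\|_\infty\mathbf 1_{t>0}$. For these distortions, Theorem 4 solves the privacy-aware problem at zero privacy cost over all mappings, up to a constant.

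## 5 Applications

### 5.1 Application to tracking of space objects

Tuo et al. protect the time interval $S=[1,2]$ of a noiseless trajectory, using a squared exponential kernel. By Theorem 3, every mechanism that satisfies (2) on this interval leaves at least a fraction $1-\alpha$ of the prior variance unexplained at every time. The localized damage in their figures therefore depends on replacing $S$ by the training points it contains. It does not survive refinement of that finite set.

With a Matérn prior of any smoothness, the whole interval can be hidden perfectly. Summing (5) over unit intervals shows that the released path differs from the true one somewhere beyond distance $r$ from $S$ with probability of order $K(r)$. No perfectly private mechanism improves this order. Almost surely, the released path leaves the true one at a finite time before the segment and rejoins it at a finite time after.

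### 5.2 Application to separable kernels

Isotropy cannot simply be dropped from Theorem 3. Let $K(x,y)=k(x_1-y_1)k(x_2-y_2)$, with $k$ a Matérn correlation function. Let $S=[0,1]^2$ and $T=[r,r+1]\times[0,1]$. For any $m$ points $A\subset\{r\}\times[0,1]$, conditioning on the corresponding points of $\{0\}\times[0,1]$ gives
$$\operatorname{Cov}M_S(A)\ge k(r)^2K_{A,A}.$$
Thus $\kappa_K(S,T)^2\ge mk(r)^2$ for every $m$. By Theorem 1, every perfectly private release alters $f_T$ with probability at least $1/200$, however large $r$ is.

## 6 Discussion

The kernel decides whether privacy can be local. A squared exponential kernel and a smooth Matérn kernel may fit a data set almost equally well, yet they lie on opposite sides of Theorem 3.

As in Tuo et al., the guarantees refer to a known prior shared by the owner and the users. They do not cover an adversary with additional measurements or a more informative physical model. A cloak does not mark the values it alters, so users must be told where the release is reliable if safety requires it. Our optimality results concern exact agreement and concave distortions. For squared error, the linear resampling step alone has error $2\rho_S(x)^2$ and may be preferable. We do not know whether $\varepsilon$ can be removed from (4) for every kernel with $J(K)<\infty$.

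## SUPPLEMENTARY MATERIAL

Throughout, $\mathcal N=\mathcal N_K(\mathbb R^d)$ and $k_x=K(\cdot,x)$. Let $P_S$ be the orthogonal projection onto the closed span of $\{k_s:s\in S\}$. Then $\operatorname{Cov}(M_S(x),M_S(y))=\langle P_Sk_x,P_Sk_y\rangle$, and $P_Su=0$ exactly when $u$ vanishes on $S$. Conditional means of continuous GPs are taken in their continuous versions, obtained as Bochner conditional expectations on compact sets. For a finitely supported real measure $\nu$, we write $f(\nu)=\int f\,d\nu$ and $K(\nu,\nu')=\iint K\,d\nu\,d\nu'$.

### A Proof of Theorem 1

1) We may assume $\rho=\rho_S(x)>0$. Let $M=M_S(x)=\mathbb E[\zeta\mid f_S]$, and let
$$F(m,z)=\operatorname{sgn}(m)\big(\Phi(z/\sigma)-\tfrac12\big),$$
where $\Phi$ is the standard normal distribution function. With an independent $Z\sim N(0,1)$, the arcsine formula gives
$$\mathbb EF(M,\zeta)=\tfrac12\mathbb E\big[\operatorname{sgn}(M)\operatorname{sgn}(\zeta/\sigma+Z)\big]=\frac1\pi\arcsin\frac{\rho}{\sqrt2\sigma}\ge\frac\rho{5\sigma}.$$
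The variable $F(M,\zeta')$ has mean zero under the product law, and its range has length at most one. So $\mathbb EF(M,\zeta')\le\beta$. The claim follows from $|F(M,\zeta)-F(M,\zeta')|\le\min\{|\zeta-\zeta'|/\sigma,1\}$.

2) Devroye, Mehrabian and Reddad (2018, Theorem 1.1) prove that for $\Sigma_1,\Sigma_2>0$,
$$\operatorname{TV}\big(N(0,\Sigma_1),N(0,\Sigma_2)\big)\ge\tfrac1{100}\min\Big\{1,\big(\textstyle\sum_i\lambda_i^2\big)^{1/2}\Big\},$$
where the $\lambda_i$ are the eigenvalues of $\Sigma_1^{-1}\Sigma_2-I$.

Fix a finite $A\subset T$, and let $r_i$ be the canonical correlations of $f_A$ and $M_S(A)$. The trace in (1), with $L=K$, equals $\sum r_i^2$. Let $\Delta$ be the total variation distance between the joint law of $(f_A,M_S(A))$ and the product of its marginals. In canonical coordinates the nonzero eigenvalues above are $\pm r_i$, so
$$\Delta\ge\tfrac1{100}\min\Big\{1,\big(\textstyle\sum_i r_i^2\big)^{1/2}\Big\}.$$
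This also holds if some $r_i=1$, since then $\Delta=1$. Replacing $f_A$ by $g_A$ changes each of the two laws by at most $p=\mathbb P(g_T\ne f_T)$. Hence $\Delta\le2p+\beta$. Take the supremum over $A$. ∎

### B Coupling of records and proof of Theorem 2

We use the Poisson coupling of Angel and Spinka (2019, Section 2.1). Its consistency under passage to subfamilies is what protects against collusion.

**Lemma B.1.** *To each countable family $(P^a)$ of probability measures on a Polish space $E$ one can assign, measurably, a coupling $(Z^a)$ such that $\mathbb P(Z^a\ne Z^b)\le2\operatorname{TV}(P^a,P^b)$, and such that the law of $(Z^a)_{a\in I}$ depends only on $(P^a)_{a\in I}$.*

*Proof.* Let $\lambda$ be a finite measure dominating the family, with densities $p^a$. Take a Poisson process of points $(z,u,t)\in E\times\mathbb R_+^2$ with intensity $\lambda(dz)\,du\,dt$. Among the points with $u<p^a(z)$, select the one with the smallest $t$, and let $Z^a$ be its first coordinate. Then $Z^a\sim P^a$.

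Put $\delta=\operatorname{TV}(P^a,P^b)$. The first point under $\max(p^a,p^b)$ lies under $\min(p^a,p^b)$ with probability $(1-\delta)/(1+\delta)\ge1-2\delta$. On this event $Z^a=Z^b$.

If $\lambda=q\lambda'$, the map $(z,u,t)\mapsto(z,q(z)u,t)$ carries this construction to the one for $\lambda'$. Any two dominating measures are dominated by their sum, so the joint law does not depend on $\lambda$. This gives the assertion about subfamilies. For measurability, take $\lambda=\sum_a2^{-a}P^a$ and use the jointly measurable densities that exist for probability kernels on a Polish space. ∎

**Proposition B.2.** *Let $U$ be a centered continuous GP on $\mathbb R^d$. For countably many compact sets $Q_j$, let $\eta_j$ be a centered continuous GP on $Q_j$ with positive definite kernel $L_j$. Assume all these processes are independent. Put $Y_j=U_{Q_j}+\eta_j$ and $M^a=\mathbb E[U\mid U_{S_a}]$. Then there are families $W^a=(W^a_j)_j$, $a\geq1$, such that:*

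1) *$W^a$ has the law of $(Y_j)_j$;*

2) *$(W^a)_{a\in I}$ is independent of $\big(U_{S_I},(\eta_j:Q_j\cap S_I\ne\emptyset)\big)$;*

3) *if $Q_j\cap S_a=\emptyset$, then $\mathbb P(W^a_j\ne Y_j)\le\frac2{\sqrt\pi}\big(\mathbb E\|M^a\|^2_{\mathcal N_{L_j}(Q_j)}\big)^{1/2}$.*

*Proof.* It suffices to construct the joint law, since the mechanism is then a regular conditional distribution. Let $\tilde U$ be an independent copy of $U$, and let $\tilde M^a=\mathbb E[\tilde U\mid\tilde U_{S_a}]$. Put
$$U^0=U,\qquad U^a=U-M^a+\tilde M^a\quad(a\ge1).$$
Since $U-M^a$ is independent of $M^a$, each $U^a$ has the law of $U$. The family $(U^a)_{a\in I}$ is jointly Gaussian with $U_{S_I}$ and uncorrelated with it, because $S_I\subset S_a$. So the two are independent.

Condition on $(U,\tilde U)$, and do the following independently for each $j$.

- For $a=0$ and all $a$ with $Q_j\cap S_a=\emptyset$, draw $W^a_j$ by applying Lemma B.1 to the Gaussian laws $N(U^a_{Q_j},L_j)$ on $C(Q_j)$.
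- For all other $a$, put $W^a_j=U^a_{Q_j}+\tilde\eta_j$, with one independent $\tilde\eta_j\sim N(0,L_j)$.

Define $Y_j=W^0_j$ and $\eta_j=Y_j-U_{Q_j}$. For each fixed $a\ge0$, the $W^a_j$ are conditionally independent with laws $N(U^a_{Q_j},L_j)$. Thus $(U,(\eta_j))$ has the prescribed law, and 1) holds.

If $Q_j$ meets $S_I$, every user in $I$ receives the noise $\tilde\eta_j$. So, conditionally on $(U,\tilde U)$, the family $(\eta_j:Q_j\cap S_I\ne\emptyset)$ has a fixed law and is independent of $(W^a)_{a\in I}$. By Lemma B.1, the conditional law of $(W^a)_{a\in I}$ is a function of $(U^a)_{a\in I}$, which is independent of $U_{S_I}$. This proves 2).

By the Cameron–Martin formula, shifting $N(0,L_j)$ by $h$ moves it in total variation by $2\Phi(\|h\|/2)-1\le\|h\|/\sqrt{2\pi}$, where the norm is that of $\mathcal N_{L_j}(Q_j)$. Here $h=\tilde M^a-M^a$, and $\mathbb E\|h\|^2=2\mathbb E\|M^a\|^2$. Lemma B.1 and the Cauchy–Schwarz inequality give 3). ∎

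Theorem 2 is the case $U=f$, $Q_i=\{x_i\}$, $\eta_i=e_i$. For one user, the proof works with any maximal coupling in place of Lemma B.1. This justifies Steps 1–3.

### C Extracting local noise from the prior

We now reduce the noiseless problem to Proposition B.2. Splitting off a finite-range part of a Gaussian field is a familiar device in statistical mechanics; see Brydges, Guadagni and Mitter (2004).

Fix $\ell$, and put $b=\ell/(12\sqrt d)$. Let $\varphi$ be a smooth even probability density supported in $B(0,b)$. For $j\in\mathbb Z^d$, define
$$\chi=\mathbf 1_{[0,b)^d}*\varphi,\qquad\chi_j=\chi(\cdot-bj),\qquad Q_j=bj+[-b,2b]^d.$$
Then $\sum_j\chi_j=1$, the function $\chi_j$ vanishes off $Q_j$, and $Q_j$ has diameter $\ell/4$.

**Proposition C.1.** *Let $L$ be the positive definite kernel of a continuous GP on $\mathbb R^d$. Suppose that the kernel*
$$K_0(x,y)=\sum_j\chi_j(x)\chi_j(y)L(x,y)\quad\text{satisfies}\quad K_0\le K/2.\tag{6}$$
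*Then every sequence of regions has a cloak such that, whenever $\operatorname{dist}(x,S_a)>2\ell$,*
$$\mathbb P\big(g^a_{B(x,\ell)}\ne f_{B(x,\ell)}\big)\le C_d\,\kappa_L\big(S_a,B(x,5\ell/4)\big).$$

*Proof.* Take independent centered GPs $U$ and $\eta_j$, with kernels $K-K_0$ and $L$ respectively. On $\mathbb Q^d$, the process $U+\sum_j\chi_j\eta_j$ has the law of $f$, so it extends continuously. The sum is locally finite, so $U$ extends continuously too. We may therefore realize $f$ as
$$f=U+\sum_j\chi_j\eta_j=\sum_j\chi_jY_j,\qquad Y_j=(U+\eta_j)_{Q_j}.$$
Apply Proposition B.2 and put $g^a=\sum_j\chi_jW^a_j$. This function has the law of $f$. Moreover, $f_{S_I}$ is a function of $U_{S_I}$ and of those $\eta_j$ whose cells meet $S_I$. Hence $(g^a)$ is a cloak.

Let $S=S_a$, and let $Q_j$ meet $B(x,\ell)$. Then $Q_j\subset B(x,5\ell/4)$ and $\operatorname{dist}(Q_j,S)>3\ell/4$, so $K_0=0$ on $Q_j\times S$. For $\nu$ finitely supported in $Q_j$,
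$$\operatorname{Var}\mathbb E[U(\nu)\mid U_S]=\sup_{\nu'}\frac{K(\nu,\nu')^2}{(K-K_0)(\nu',\nu')}\le2\sup_{\nu'}\frac{K(\nu,\nu')^2}{K(\nu',\nu')}=2\operatorname{Var}M_S(\nu),$$
where $\nu'$ ranges over the nonzero finitely supported measures on $S$. By (1) and Proposition B.2,
$$\mathbb P(W^a_j\ne Y_j)\le2\kappa_L\big(S,B(x,5\ell/4)\big).$$
The number of cells meeting $B(x,\ell)$ is bounded in terms of $d$. A union bound completes the proof. ∎

### D Proof of Theorem 3

We use the convention $\hat u(\xi)=\int u(x)e^{-i\xi\cdot x}dx$. Suppose a stationary kernel has a positive integrable spectral density $v$. Its complexified RKHS consists of the inverse Fourier transforms of the functions $\hat u$ with
$$\|u\|^2=(2\pi)^{-d}\int|\hat u|^2/v<\infty.$$
Such $\hat u$ are integrable by Cauchy–Schwarz. We will repeatedly use
$$|F*G|(\xi)\le\|F\|_1\sup_{|\omega|\ge|\xi|/2}|G(\omega)|+\|G\|_1\sup_{|\omega|\ge|\xi|/2}|F(\omega)|.\tag{7}$$

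#### D.1 The convergent case

We need a kernel $L$ that is smooth enough to satisfy (6), but whose RKHS still contains $M_S$ away from $S$. There is room for both because $K$ is much smoother away from the origin than at it.

Put
$$\theta(r)=\log^+(1/w(r))+(d+1)\log(1+r).$$
This function is nondecreasing, satisfies $\int_1^\infty\theta(r)r^{-2}dr<\infty$, and obeys $e^{-\theta(|\xi|)}\le w(\xi)$. Also $\theta(r)/r\le\int_r^\infty\theta(s)s^{-2}ds\to0$.

Call $F\in L^1(\mathbb R^d)$ *negligible* if, for every integer $m\ge1$,
$$|F(\xi)|\le e^{-m\theta(m|\xi|)}\quad\text{for all sufficiently large }|\xi|.$$
Negligible functions form a vector space that contains $e^{-c|\xi|}$ for every $c>0$. By (7), the space is closed under convolution. It is also closed under multiplication by polynomials and by $e^{\theta(2|\xi|)}$. If $F$ is bounded and negligible, so is $|F|^p$ for every $p>0$.

**Step 1: cutoff functions.** We use the classical infinite convolution construction (Ingham, 1934). Choose $r_m\uparrow\infty$, with $r_1\ge1$, such that $\int_{r_m}^\infty m\theta(mr)r^{-2}dr\le2^{-m}$. Put
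$$\Theta(r)=\sum_mm\,\theta(mr)\mathbf 1_{r\ge r_m},\qquad N_n=\lceil\Theta(2^{n+1})\rceil,\qquad a_n=e\sqrt d\,2^{-n}.$$
The function $\Theta$ is nondecreasing and $\int_1^\infty\Theta(r)r^{-2}dr\le1$. Hence $\sum_nN_na_n<\infty$.

Let $\varphi$ be the law of a sum of independent vectors, of which $N_n$ are uniform on $[-a_n,a_n]^d$ for each $n\ge n_0$. For large $n_0$, it is supported in $B(0,b)$. If $2^n\le|\xi|<2^{n+1}$ with $n\ge n_0$, some coordinate has $a_n|\xi_i|\ge e$. Therefore
$$|\hat\varphi(\xi)|\le e^{-N_n}\le e^{-\Theta(|\xi|)}.$$
So $\hat\varphi$ is negligible, and $\varphi$ is a smooth even density. Use this $\varphi$ in Section C, and also define
$$\gamma=\mathbf 1_{B(0,3\ell/8)}*\varphi,\qquad\psi=\mathbf 1_{B(x,11\ell/8)}*\varphi.$$
Then $\gamma=1$ on $B(0,\ell/4)$ and $\gamma=0$ off $B(0,\ell/2)$. Similarly, $\psi=1$ on $B(x,5\ell/4)$ and $\psi=0$ off $B(x,3\ell/2)$. The transforms $\hat\chi,\hat\gamma,\hat\psi$ are bounded and negligible, and $|\hat\psi|$ does not depend on $x$.

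**Step 2: $\bar\rho(r)\to0$.** Since $|\hat\varphi|^2/w$ is integrable, $\varphi\in\mathcal N$. Suppose $u\in\mathcal N$ is orthogonal to all translates of $\varphi$. Then the integrable function $\hat u\hat\varphi/w$ has zero Fourier transform. As $\hat\varphi$ is real analytic and not identically zero, $u=0$. The translates therefore span a dense subspace.

Given $\delta>0$, choose $u\in\mathcal N$ supported in some ball $B(0,r_0)$ with $\|k_0-u\|<\delta$. If $\operatorname{dist}(0,S)>r_0$, then $P_Su=0$, so $\rho_S(0)=\|P_Sk_0\|<\delta$. Stationarity gives the claim.

**Step 3: the noise kernel.** Let $L$ be the stationary kernel with spectral density $v(\xi)=c_0e^{-\theta(2|\xi|)}$. Since $\int|\xi|^{1/2}v<\infty$, Kolmogorov's criterion gives continuous sample paths. For a finitely supported $\nu$, put $F_\omega(z)=\int\chi(y-z)e^{-i\omega\cdot y}\nu(dy)$. Then
$$K_0(\nu,\nu)=(2\pi)^{-d}\int v(\omega)\sum_j|F_\omega(bj)|^2d\omega,\qquad\hat F_\omega(\xi)=\hat\chi(-\xi)\,\hat\nu(\omega+\xi).$$
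The Sobolev embedding on each lattice cube gives $\sum_j|F_\omega(bj)|^2\le C\|F_\omega\|^2_{H^d}$. Hence
$$K_0(\nu,\nu)\le C\int|\hat\nu|^2\,(v*q),\qquad q(\xi)=(1+|\xi|^2)^d|\hat\chi(\xi)|^2.$$
The function $q$ is bounded and negligible, so $q(\xi)\le Ce^{-\theta(2|\xi|)}$ everywhere. By (7),
$$v*q(\xi)\le Cc_0e^{-\theta(|\xi|)}\le Cc_0w(\xi).$$
Since $K(\nu,\nu)=(2\pi)^{-d}\int|\hat\nu|^2w$, a small enough $c_0$ gives (6).

**Step 4: the kernel away from the origin.** The function $(1-\gamma)K$ is the inverse Fourier transform of
$$w_1=w-(2\pi)^{-d}\hat\gamma*w,$$
which is real, even and integrable. We claim that $w_1^2/w$ is negligible.

Put $G_t(z)=e^{-t|z|^2}$, and let $E_t$ be the Fourier transform of $(1-\gamma)G_t$. Then $w_1=\int E_t\,\mu(dt)$. Let $|\xi|\ge1$. If $t\ge|\xi|$, then
$$|E_t(\xi)|\le\int_{|z|\ge\ell/4}e^{-t|z|^2}dz\le Ce^{-\ell^2|\xi|/32}.$$
If $t\le|\xi|$ and $|\omega|\ge|\xi|/2$, then
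$$\hat G_t(\omega)\le(\pi/t)^{d/2}e^{-|\xi|^2/(16t)}\le(\pi/t)^{d/2}e^{-1/(32t)}e^{-|\xi|/32}\le Ce^{-|\xi|/32}.$$
In this case (7) and $\|\hat G_t\|_1=(2\pi)^d$ give
$$|E_t(\xi)|\le Ce^{-|\xi|/32}+\sup_{|\omega|\ge|\xi|/2}|\hat\gamma(\omega)|.$$
Both bounds on $E_t$ are uniform in $t$, so $w_1$ is negligible. On each ball, $w$ is bounded below and $|w_1|\le w+C\le C'w$, so $w_1^2/w$ is locally integrable. Finally $w_1^2/w\le e^{\theta(|\xi|)}w_1^2$, which proves the claim.

**Step 5: the conditional mean away from $S$.** Let $\operatorname{dist}(x,S)>2\ell$. Put
$$\rho_*=\sup_{B(x,2\ell)}\rho_S,\qquad D(\xi)=\mathbb E\big|\widehat{\psi M_S}(\xi)\big|^2.$$
Minkowski's inequality gives $D(\xi)\le\|\psi\|_1^2\rho_*^2$.

For a second bound, write $\psi_\xi(y)=\psi(y)e^{-i\xi\cdot y}$. Then $D(\xi)=\|P_S(\psi_\xi*K)\|^2_{\mathcal N}$. The support of $\psi$ is at distance more than $\ell/2$ from $S$. So $\psi_\xi*K$ agrees on $S$ with $\psi_\xi*((1-\gamma)K)$, whose squared norm in $\mathcal N$ is
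$$D_0(\xi)=(2\pi)^{-d}\int|\hat\psi(\xi+\omega)|^2\,\frac{w_1(\omega)^2}{w(\omega)}\,d\omega .$$
Hence $D\le D_0$. By Steps 1 and 4, $D_0$ is bounded and negligible. It depends on neither $S$ nor $x$.

The function $\psi M_S$ extends the restriction of $M_S$ to $B(x,5\ell/4)$. Using $D=D^{1-\varepsilon}D^\varepsilon$, we get
$$\kappa_L\big(S,B(x,5\ell/4)\big)^2\le(2\pi)^{-d}\int\frac Dv\le C\rho_*^{2-2\varepsilon}\int D_0(\xi)^\varepsilon e^{\theta(2|\xi|)}d\xi .$$
The last integrand is negligible, and so integrable. Proposition C.1 now gives (4) when $\operatorname{dist}(x,S_a)>2\ell$. In the remaining case the supremum in (4) equals one, and (4) is trivial. ∎

#### D.2 The divergent case

We use Beurling's gap theorem (Koosis, 1988, Section VII.A). Let $\nu$ be a finite complex measure on $\mathbb R$ with
$$\int_1^\infty\frac1{s^2}\log\frac1{|\nu|([s,\infty))}\,ds=\infty .$$
If the Fourier transform of $\nu$ vanishes on an interval of positive length, then $\nu=0$.

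Let $u\in\mathcal N$ vanish on $B(x_0,2r)$, and let $\phi$ be smooth and supported in $B(0,r)$. Then $u*\phi$ vanishes on $B(x_0,r)$. Since $w$ is radially decreasing,
$$\int_{|\xi|\ge s}|\hat u\hat\phi|\le\sqrt{w(s)}\,\|\hat u/\sqrt w\|_2\,\|\hat\phi\|_2 .$$
For a unit vector $z$, let $\nu$ be the image of $(2\pi)^{-d}e^{i\xi\cdot x_0}\hat u\hat\phi\,d\xi$ under $\xi\mapsto\xi\cdot z$. Then
$$(u*\phi)(x_0+tz)=\int e^{its}\nu(ds),\qquad|\nu|([s,\infty))\le C\sqrt{w(s)}.$$
As $J(K)=\infty$, Beurling's theorem gives $\nu=0$. Thus $u*\phi=0$ for every such $\phi$, and $u=0$.

It follows that $P_S$ is the identity whenever $S$ has nonempty interior. Every $f(x)$ then lies in the closed linear span of $\{f(s):s\in S\}$, which proves the first assertion. Constraint (2) extends by continuity in $L^2$ to that span. It gives $\operatorname{Var}\mathbb E[f(x)\mid R]\le\alpha$, which proves the second.

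For the third, let $B$ be a ball and $s$ the sensitive point. There is a measurable $\Lambda$ with $f(s)=\Lambda(f_B)$ almost surely. If $g$ is independent of $f(s)$, then
$$\mathbb P(g_B=f_B)\le\mathbb P\big(\Lambda(g_B)=f(s)\big)=0,$$
because the law of $f(s)$ has no atoms. ∎

### E Proof of Corollary 1

1) Take $\Sigma=\alpha^{-1}\operatorname{Cov}M_S(X)$, which has the stated diagonal bound. For finite $A\subset S$,
$$K_{X,X}+V+\Sigma\ge\Sigma\ge K_{X,A}(\alpha K_{A,A})^{-1}K_{A,X}.$$
The Schur complement, as in Tuo et al., gives (2).

2) Choose $x_0\in S$ and $\ell$ with $S\subset B(x_0,\ell)$. For $r>2\ell$, let $T=\{y:\operatorname{dist}(y,S)\ge r\}$. Apply Theorems 3 and 1 with $T$ as the protected region. They give
$$\min\{\kappa_K(T,S),1\}\le C\bar\rho(r-2\ell)^{1/2}.$$
For large $r$, therefore, $\kappa_K(T,S)^2\le\alpha$. By (1), $\operatorname{Cov}\mathbb E[f_A\mid f_T]\le\alpha K_{A,A}$ for every finite $A\subset S$. The published records are functions of $f_T$ and independent noise, so they satisfy (2). ∎

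### F Proof of Theorem 4

1) Consider the map $\Lambda:(u_j)\mapsto\sum_j\chi_ju_j$ from $\ell^2(H^s)$ to $H^s$. It is bounded for integers $s\ge0$, by the Leibniz rule and the bounded overlap of the cells. By interpolation it is bounded for all $s\ge0$. So it is bounded from $\ell^2(\mathcal N)$ to $\mathcal N$, where its adjoint satisfies $\Lambda^*k_x=(\chi_j(x)k_x)_j$. Consequently the kernel
$$\sum_j\chi_j(x)\chi_j(y)K(x,y)=\langle\Lambda^*k_x,\Lambda^*k_y\rangle$$
is at most $\|\Lambda\|^2K$. Thus (6) holds with $L=K/(2\|\Lambda\|^2)$, and $\kappa_L=\sqrt2\|\Lambda\|\kappa_K$.

Proposition C.1 proves the bound when $\operatorname{dist}(x,S_a)>2\ell$. Otherwise $B(x,2\ell)$ meets $S_a$, so $\kappa_K\ge1$ and the bound is trivial.

2) The RKHS of a Matérn kernel of smoothness $\nu$ is $H^{\nu+d/2}$. The standard recurrences and asymptotics for Bessel functions give
$$K(z)\asymp(1+|z|)^{\nu-1/2}e^{-c|z|}.$$
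They also show that each derivative of $K$ is $O(K(z))$ for $|z|\ge1$. In particular, a bounded shift of $z$ changes $K(z)$ by a bounded factor.

Write $S=S_a$ and $\Gamma=\int_{S^+}K(x-y)^2dy$. We prove that
$$\rho_S(x)^2\le\min\{\kappa_K(S,B(x,2\ell))^2,1\}\le C\Gamma\le C'\rho_S(x)^2.\tag{8}$$
The first inequality follows from (1).

For the second, we may assume $\operatorname{dist}(x,S)>2\ell+3$, because otherwise $\Gamma$ is bounded below. Let $\psi_1$ equal one on $S$ and vanish off $S^+$. Let $\psi_2$ equal one on $B(x,2\ell)$ and vanish off $B(x,2\ell+1)$. Both can be obtained by mollifying indicators, with derivative bounds independent of $S$ and $x$. Put
$$F(z,y)=\psi_1(z)\psi_2(y)K(z-y).$$
On its support $|z-y|\ge1$. For an integer $m\ge\nu+d/2$,
$$\|F\|^2_{\mathcal N\otimes\mathcal N}\le C\|F\|^2_{H^{2m}(\mathbb R^{2d})}\le C\Gamma.$$
The function $F$ defines an operator $\mathcal F$ on $\mathcal N$ with $\langle\mathcal Fk_y,k_z\rangle=F(z,y)$ and Hilbert–Schmidt norm $\|F\|_{\mathcal N\otimes\mathcal N}$. For finite $A\subset B(x,2\ell)$, we have $F=K$ on $S\times A$, so $P_S\mathcal FP_A=P_SP_A$. Hence
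$$\operatorname{Tr}\big(K_{A,A}^{-1}\operatorname{Cov}M_S(A)\big)=\|P_SP_A\|_{\mathrm{HS}}^2\le C\Gamma,$$
which proves the second inequality.

For the third, let $S_0$ be a maximal $1$-separated subset of $S$, and put
$$\Gamma_0=\sum_{z\in S_0}K(x-z)^2,\qquad\zeta=\sum_{z\in S_0}K(x-z)f(z).$$
Every point of $S^+$ is within distance two of $S_0$, so $\Gamma\le C\Gamma_0$. The row sums of $K_{S_0,S_0}$ are uniformly bounded, so $\operatorname{Var}\zeta\le C\Gamma_0$. Since $\operatorname{Cov}(\zeta,f(x))=\Gamma_0$,
$$\rho_S(x)^2\ge\Gamma_0^2/\operatorname{Var}\zeta\ge\Gamma_0/C.$$
This proves (8).

By Theorem 1, the infimum in (5) is at least $\rho_S(x)/5$. It is at most the left side of (5), which is at most $C\rho_S(x)$ by part 1 and (8). This proves (5).

Finally, $\Gamma^{1/2}\le C\sum_{z\in S_0}K(x-z)$. Integrating over $x$ bounds the expected altered volume by $C\,\#S_0$. This is at most $C'\operatorname{vol}(S^+)$, because the open balls of radius $1/2$ centered on $S_0$ are disjoint and lie in $S^+$. The reverse bound holds because $\Gamma$ is bounded below for $x\in S^+$. ∎
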